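# Consistency of Scaled Stacking: A Sublayer Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled stacking deepens a Transformer by repeating each block $M$ times and dividing its residual branches by $M$. Han et al. (2027) proved that, for a base model of depth $L$, this changes the terminal state, the backpropagated multipliers and the normalized gradients by $\mathcal O(L^{-1})$, uniformly in $M$. We give a short proof under the same assumptions. The base model, the stacked model and their ODE all move with a velocity that is exactly one attention term plus one feed-forward term, each evaluated near the current position. Backpropagation and the adjoint equation have this form too. One elementary lemma, applied once from each end of the depth interval, then gives the forward and backward theorems. No truncation error is estimated and no intermediate scheme is introduced.

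## 1 Introduction

A deep language model can be initialized by copying the layers of a trained shallower one, which reduces the cost of training (Du et al., 2024). For residual networks, Chang et al. (2018) observed that duplicating each block and halving the step size leaves the underlying differential equation unchanged. A Transformer block is more delicate. Its feed-forward branch reads the output of its attention branch, so the residual of the whole block depends on the step size.

Han et al. (2027) show that scaled stacking is nevertheless consistent. Their main result has a *zeroth-order* part about terminal states (their Theorems 2 and 3) and a *first-order* part about multipliers and gradients (their Theorem 4). Their proof, the only one we know of the full result, works with whole blocks. It establishes the regularity of the composite block field, and compares the coarse and fine fields together with their state and parameter derivatives. It then inserts an ideal Euler scheme between the network and the ODE, and accumulates local errors in eight discrete Gronwall recursions.

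These steps become unnecessary if the two sublayers are kept apart. The step size then affects only the points at which the branches are evaluated. The branches themselves are the same for every model, so their assumed Lipschitz bounds apply directly.

**Contributions.** The consistency theorems are due to Han et al. This paper contributes a simpler proof, built on two observations.

1. Every stacked network and the ODE satisfy one exact identity, with different evaluation points. Subtracting two instances of it gives zeroth-order consistency.
2. The state–adjoint pairs satisfy the same identity for lifted fields, and the parameter gradient is a Lipschitz function of the same evaluation points. First-order consistency is therefore a second use of the same lemma.

## 2 Background

### Residual Transformer Dynamics

We use the setting of Han et al. (2027) with lighter notation. A trained model of depth $L$ has block parameters $\theta_0,\dots,\theta_{L-1}$ and hidden states in $\mathbb R^{T\times d}$. Let $A(x,\theta)$ and $F(x,\theta)$ be $L$ times its attention and feed-forward branches; Han et al. call these smooth maps $\tilde{\boldsymbol A}$ and $\tilde{\boldsymbol F}$. Each of the finitely many inputs $z_0$ gives an initial state $x_0=z_0V_{\rm em}$. The loss $\ell(x)$ is the cross-entropy between a target distribution and $\operatorname{softmax}(\operatorname{Norm}(x)V_{\rm de})$ at the readout position, where $\operatorname{Norm}$ is a fixed smooth map.

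For a growth factor $M\ge1$, put
$$h=1/L,\qquad N=ML,\qquad \delta=1/N,\qquad \pi(j)=\lfloor j/M\rfloor .$$
*Scaled stacking* is the network
$$x_{j+\frac12}=x_j+\delta A(x_j,\vartheta_j),\qquad x_{j+1}=x_{j+\frac12}+\delta F(x_{j+\frac12},\vartheta_j),\qquad 0\le j<N, \tag{1}$$
whose independent parameters are initialized at $\vartheta_j=\theta_{\pi(j)}$. At this initialization, define
$$\lambda_i=\nabla_{x_i}\,\ell(x_N)\quad (i=0,\tfrac12,1,\dots,N),\qquad g_j=\nabla_{\vartheta_j}\mathbb E[\ell(x_N)],$$
where $\mathbb E$ averages over the data. For integer $i$, the $\lambda_i$ are the Lagrange multipliers computed by backpropagation. We add a superscript $M$ when comparing growth factors. The case $M=1$ is the base model.

The bounds and Lipschitz constants in the following assumptions are uniform in $L$ and $k$.

**Assumption 1.** *The norms of $V_{\rm em}$, $V_{\rm de}$ and $\theta_k$ are bounded.*

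In particular, $\|x_0\|\le B_0$ for some constant $B_0$.

**Assumption 2.** *The maps $A(\cdot,\theta_k)$ and $F(\cdot,\theta_k)$ are locally Lipschitz, and their norms are bounded everywhere by positive constants $B_A$ and $B_F$.*

Put $B=B_A+B_F$. Let $K$ be the closed ball of radius $B_0+B+B_A$ about the origin, which is the set $K_A$ of Han et al. The last assumption is needed only for the backward pass.

**Assumption 3.** *At $\theta=\theta_k$, the derivatives $\partial_xA$, $\partial_xF$, $\partial_\theta A$ and $\partial_\theta F$ are bounded and Lipschitz as functions of $x\in K$.*

### Continuous-Depth View

The *simple continuation* of the parameters is the step function $\boldsymbol\theta(t)=\theta_k$ for $t\in[kh,(k+1)h)$. Write $A_t=A(\cdot,\boldsymbol\theta(t))$ and $F_t=F(\cdot,\boldsymbol\theta(t))$, and set
$$f_t(x)=A_t(x)+F_t\big(x+hA_t(x)\big). \tag{2}$$
The continuous state $\mathbf x$ and its adjoint $\mathbf a$ are defined on $[0,1]$ by
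$$\dot{\mathbf x}=f_t(\mathbf x),\qquad \mathbf x(0)=x_0, \tag{3}$$
$$\dot{\mathbf a}=-\partial_xf_t(\mathbf x)^\top\mathbf a,\qquad \mathbf a(1)=\nabla\ell(\mathbf x(1)). \tag{4}$$
On $I_j=[j\delta,(j+1)\delta)$ we have $\boldsymbol\theta(t)=\theta_{\pi(j)}$. Thus, for every $M$ and every $t\in I_j$, block $j$ of (1) has the branches $A_t$ and $F_t$.

## 3 Consistency of Scaled Stacking

Throughout, the constants in $\mathcal O(\cdot)$ are independent of $L$, $M$, the layer, the time and the input. The theorems are proved in Appendix A.

### 3.1 Paths with Displaced Evaluations

**Definition 1** ($\varepsilon$-path). *Let $R_t,S_t:\Omega\to\mathbb R^n$ be vector fields on a set $\Omega\subseteq\mathbb R^n$, and let $\varepsilon>0$. A Lipschitz map $u:[0,1]\to\mathbb R^n$ is an $\varepsilon$-path for $(R,S)$ if, for almost every $t$,*
$$\dot u(t)=R_t(\alpha)+S_t(\beta)\quad\text{for some }\alpha,\beta\in\Omega\text{ within distance }\varepsilon\text{ of }u(t).$$

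**Lemma 1** (Comparison). *Suppose that all $R_t$ and $S_t$ are $\kappa$-Lipschitz. Any two $\varepsilon$-paths $u,w$ for $(R,S)$ satisfy*
$$\|u(t)-w(t)\|\le e^{2\kappa}\big(\|u(t_0)-w(t_0)\|+2\varepsilon\big)\qquad\text{for all }t,t_0\in[0,1].$$

*Proof.* Put $r=\|u-w\|+2\varepsilon$, a positive Lipschitz function. At time $t$, each evaluation point of $u$ is within $r(t)$ of the corresponding point of $w$. Hence $|\dot r|\le\|\dot u-\dot w\|\le2\kappa r$ almost everywhere, so $\log r$ is $2\kappa$-Lipschitz and $r(t)\le e^{2\kappa}r(t_0)$. □

### 3.2 Forward Consistency

The polygon through the hidden states and the solution of (3) are both $Bh$-paths for $(A,F)$. Lemma 1 with $t_0=0$ gives the first theorem.

**Theorem 1** (Zeroth-order consistency; Han et al., 2027, Theorems 2 and 3). *Under Assumptions 1 and 2,*
$$\sup_{M\ge1}\|x^M_{ML}-\mathbf x(1)\|=\mathcal O(L^{-1}),\qquad \sup_{M\ge1}\|x^M_{ML}-x^1_L\|=\mathcal O(L^{-1}).$$

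### 3.3 Backward Consistency

The *lift* of a vector field $R$ is
$$\widehat R(x,p)=\big(R(x),\,-\partial_xR(x)^\top p\big).$$
The polygon through the pairs $(x_j,\lambda_j)$ and the curve $(\mathbf x,\mathbf a)$ are both $\mathcal O(h)$-paths for $(\widehat A,\widehat F)$. Lemma 1 with $t_0=1$ gives the second theorem.

**Theorem 2** (First-order consistency; Han et al., 2027, Theorem 4). *Under Assumptions 1–3,*
$$\sup_{M\ge1}\ \max_{0\le j\le ML}\|\lambda^M_j-\mathbf a(j\delta)\|=\mathcal O(L^{-1}), \tag{5}$$
$$\sup_{M\ge1}\ \max_{0\le j<ML}\big\|\delta^{-1}g^M_j-h^{-1}g^1_{\pi(j)}\big\|=\mathcal O(L^{-1}). \tag{6}$$
*Moreover, uniformly over all parameter directions $v_0,\dots,v_{L-1}$,*
$$\sup_{M\ge1}\left|\sum_{j=0}^{ML-1}\langle g^M_j,v_{\pi(j)}\rangle-\sum_{k=0}^{L-1}\langle g^1_k,v_k\rangle\right|=\mathcal O(L^{-1})\sum_{k=0}^{L-1}h\|v_k\|. \tag{7}$$

The case $M=1$ of (5) is the estimate in their Proposition 3, so the base model needs no separate analysis.

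## 4 Conclusions

Forward and backward consistency of scaled stacking are two instances of one comparison between paths driven by the same pair of fields. The growth factor enters this comparison only through the displacement of the evaluation points. That displacement is $\mathcal O(\delta)$, so uniformity in $M$ amounts to the inequality $\delta\le h$.

## 5 Discussions

The tools used here are classical. Lemma 1 is a form of Gronwall's inequality. Treating the Euler polygon as an approximate solution goes back to Cauchy (see Hairer et al., 1993, Sections I.7 and I.10), and Müller (2019) uses this method for ResNets. Approximate solutions with perturbed arguments are standard for differential inclusions (Filippov, 1988). Lu et al. (2019) interpret a Transformer block as a splitting scheme. The lift is the usual Hamiltonian, or cotangent, lift, whose relation to reverse-mode differentiation is explained by Sanz-Serna (2016) and Tran et al. (2024). What we add is that the depth-dependent equations (3) and (4) fit Definition 1 exactly, with the same fields as every stacked network.

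The closest other results cover parts of the statement. Huan & Yuan (2026a, Theorem 4.1) prove the forward Euler bound for piecewise-constant controls by estimating a truncation error. Huan & Yuan (2026b, Theorem 2.8) admit serial blocks through an additional defect term. Tran et al. (2024, Proposition 3.3) obtain adjoint consistency by duality, from the convergence of a one-step method on the variational equation. Here that route would still need the convergence estimate, a comparison of the coarse and fine block fields with their derivatives, and an argument for the parameter gradients. The identities (8) and (11) below replace the first two steps and reduce the third to a Lipschitz bound.

## A Theoretical Analysis

### A.1 Forward Regularity and Well-Definedness

On each interval $[kh,(k+1)h)$, the field $f_t$ is independent of $t$, locally Lipschitz and bounded by $B$. By the Picard–Lindelöf theorem, (3) has a unique solution, and this solution is $B$-Lipschitz. Put
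$$\mathbf x^+=\mathbf x+hA_t(\mathbf x).$$
The increments in (1) have total length at most $N\delta B=B$. Hence all $x_i$, including those with half-integer index, lie in $K$, as do $\mathbf x(t)$ and $\mathbf x^+(t)$. Since $K$ is compact and convex, Assumption 2 gives one Lipschitz constant $\kappa$, independent of $L$, for all $A_t$ and $F_t$ on $K$.

### A.2 Forward Consistency

*Proof of Theorem 1.* Let $X$ be the piecewise-linear path with $X(j\delta)=x_j$ for $j=0,1,\dots,N$. In the interior of $I_j$, equations (1) and (3) read
$$\dot X=A_t(x_j)+F_t(x_{j+\frac12}),\qquad \dot{\mathbf x}=A_t(\mathbf x)+F_t(\mathbf x^+). \tag{8}$$
The points $x_j$ and $x_{j+\frac12}$ are within $B\delta\le Bh$ of $X(t)$, and $\|\mathbf x^+-\mathbf x\|\le Bh$. So $X$ and $\mathbf x$ are $Bh$-paths for $(A,F)$ on $K$. They agree at $t_0=0$, and Lemma 1 gives
$$\|x^M_{ML}-\mathbf x(1)\|\le2Be^{2\kappa}h\qquad\text{for every }M.$$
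This is the first bound. The second follows from its cases $M$ and $1$ by the triangle inequality. □

### A.3 Backward Regularity and Well-Definedness

For each of the finitely many readout positions, the loss is jointly smooth in $x\in K$, $V_{\rm de}$ and the target distribution. These range over a fixed compact set, so $\nabla\ell$ is uniformly bounded and Lipschitz on $K$. Let $C$ be a common bound and Lipschitz constant on $K$ for $\nabla\ell$ and the four derivatives in Assumption 3.

For $t\in I_j$, the chain rule applied to each half-step of (1) gives
$$\lambda_{j+\frac12}=\lambda_{j+1}+\delta\,\partial_xF_t(x_{j+\frac12})^\top\lambda_{j+1},\qquad \lambda_j=\lambda_{j+\frac12}+\delta\,\partial_xA_t(x_j)^\top\lambda_{j+\frac12}. \tag{9}$$
Applied to (2), it turns the adjoint equation (4) into
$$-\dot{\mathbf a}=\partial_xA_t(\mathbf x)^\top\mathbf a^++\partial_xF_t(\mathbf x^+)^\top\mathbf a,\qquad\text{where }\ \mathbf a^+=\mathbf a+h\,\partial_xF_t(\mathbf x^+)^\top\mathbf a. \tag{10}$$

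By (9), $\|\lambda_i\|\le C(1+C\delta)^{2N}\le Ce^{2C}$. Equation (10) is linear in $\mathbf a$, with a piecewise-continuous coefficient of norm at most $2C+C^2$. It therefore has a unique solution with the given terminal value, and $\|\mathbf a\|\le Ce^{2C+C^2}$. Thus $\lambda_i$, $\mathbf a$ and $\mathbf a^+$ all lie in a fixed closed ball $K'$.

Put $\Omega=K\times K'$. If $J$ is any of the four derivatives in Assumption 3, then
$$\|J(x)^\top p-J(y)^\top q\|\le C\|p\|\,\|x-y\|+C\|p-q\|\qquad(x,y\in K).$$
So the maps $(x,p)\mapsto J(x)^\top p$ are uniformly Lipschitz on $\Omega$, and so are the lifts $\widehat A_t$ and $\widehat F_t$.

### A.4 Backward Consistency

*Proof of Theorem 2.* Pair the input of each sublayer with the multiplier at its output:
$$\alpha_j=(x_j,\lambda_{j+\frac12}),\qquad \beta_j=(x_{j+\frac12},\lambda_{j+1}).$$

**Multipliers.** Let $Z$ be the piecewise-linear path with $Z(j\delta)=(x_j,\lambda_j)$ for $j=0,1,\dots,N$, and let $\mathbf z=(\mathbf x,\mathbf a)$. In the interior of $I_j$, equations (8)–(10) say exactly that
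$$\dot Z=\widehat A_t(\alpha_j)+\widehat F_t(\beta_j),\qquad \dot{\mathbf z}=\widehat A_t(\mathbf x,\mathbf a^+)+\widehat F_t(\mathbf x^+,\mathbf a). \tag{11}$$
Each half-step in (1) and (9) has size $\mathcal O(\delta)$, so $\alpha_j$ and $\beta_j$ are within $\mathcal O(\delta)$ of $Z(t)$ for all $t\in I_j$. Also, $\mathbf x^+-\mathbf x$ and $\mathbf a^+-\mathbf a$ are $\mathcal O(h)$. Hence $Z$ and $\mathbf z$ are $\mathcal O(h)$-paths for $(\widehat A,\widehat F)$ on $\Omega$.

At $t_0=1$ they equal $(x_N,\nabla\ell(x_N))$ and $(\mathbf x(1),\nabla\ell(\mathbf x(1)))$, which differ by $\mathcal O(h)$ by Theorem 1. Lemma 1 gives $\|Z-\mathbf z\|=\mathcal O(h)$ on all of $[0,1]$. This proves (5), and it also shows that
$$\|\alpha_j-\mathbf z(t)\|+\|\beta_j-\mathbf z(t)\|=\mathcal O(h)\qquad\text{for all }t\in I_j. \tag{12}$$

**Normalized gradients.** Let $k=\pi(j)$. The parameter $\vartheta_j$ enters only the two half-steps of block $j$, so
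$$\delta^{-1}g_j=\mathbb E\Big[\partial_\theta A(x_j,\theta_k)^\top\lambda_{j+\frac12}+\partial_\theta F(x_{j+\frac12},\theta_k)^\top\lambda_{j+1}\Big].$$
The bracket has the form $G_k(\alpha_j,\beta_j)$, where $G_k$ does not depend on $M$ and is uniformly Lipschitz on $\Omega\times\Omega$ by A.3. The time $j\delta$ belongs to the $j$-th interval of the stacked model and to the $k$-th interval of the base model. By (12) for these two models, the four points $\alpha^M_j,\beta^M_j,\alpha^1_k,\beta^1_k$ are all within $\mathcal O(h)$ of $\mathbf z(j\delta)$. Therefore
$$\delta^{-1}g^M_j-h^{-1}g^1_k=\mathbb E\big[G_k(\alpha^M_j,\beta^M_j)-G_k(\alpha^1_k,\beta^1_k)\big]=\mathcal O(h),$$
which is (6).

**Directional derivatives.** Each $k$ equals $\pi(j)$ for exactly $M=h/\delta$ indices $j$. The difference in (7) is thus
$$\delta\sum_{j=0}^{N-1}\big\langle\delta^{-1}g^M_j-h^{-1}g^1_{\pi(j)},\,v_{\pi(j)}\big\rangle .$$
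By (6), its absolute value is at most $\mathcal O(h)\sum_j\delta\|v_{\pi(j)}\|=\mathcal O(h)\sum_kh\|v_k\|$. This proves (7). □
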